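# On Off-Diagonal Noise and the Limits of Symmetric Nonnegative Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric nonnegative matrix factorization (SNMF) fits the mixed membership stochastic blockmodel (MMSB) exactly when the community interaction matrix $B$ is diagonal. We determine how far this extends to positive-definite $B$ with $K$ communities and off-diagonal entries of relative size at most $\epsilon$. Up to absolute constants, the worst-case relative squared error of the best factorization is $K\epsilon^2$ for $1/K\lesssim\epsilon\le K^{-1/2}$. For $K^{-1/2}\le\epsilon\le K^{-1/3}$, the worst-case fraction of the squared norm that it explains is $1/(\epsilon\sqrt K)$. Hence there are identifiable, strongly assortative models on which every SNMF, with any number of columns, is barely better than the zero matrix. With no restriction on $\epsilon$, the worst-case fraction lies between $K^{-1/4}$ and $O(K^{-1/6})$. The examples come from Hermitian matrices over a finite field.

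## 1 Introduction

Overlapping communities are commonly found by fitting a generative model or by factoring the adjacency matrix. The standard model is MMSB [1]. Node $i\in[n]$ has a distribution $\theta_i$ over $K$ communities, these distributions form the rows of $\Theta$, and

$$P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij}).$$

The standard factorization is SNMF, which seeks an entrywise nonnegative $W$ with $WW^T\approx P$.

Mao, Sarkar and Chakrabarti [18] connected the two. If $B$ is diagonal and each community has a pure node, then $\sqrt\rho\,\Theta B^{1/2}$ is the unique SNMF of $P$, and their algorithm GeoNMF estimates it consistently. Their paper suggests two extensions. Its simulations tolerate off-diagonal noise in $B$, and its Section 1.1 asserts that a nonnegative factor exists whenever $B$ is positive definite.

That assertion, which their theorems do not use, is false for $K\ge5$ by classical examples. Those examples leave open that it is approximately true, which is all a statistical application needs. How much of $P$ can SNMF be forced to miss?

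### 1.1 Prior work

Three lines of work are relevant.

**Inference for MMSB:** Spectral methods now handle any full-rank $B$ [19], and lower bounds are known for memberships [11] and for $B$ [20]. These results concern sampling error. We study the approximation error of SNMF, which remains when $P$ is known exactly.

**Completely positive matrices:** A matrix $WW^T$ with $W\ge0$ is called completely positive. It is then doubly nonnegative, meaning positive semidefinite and entrywise nonnegative. The converse holds up to order four and fails from order five [3, 9]. It does hold for diagonally dominant matrices [13].

Hiriart-Urruty and Seeger [10] survey metric questions about these cones and their duals. Goldberg and Shaked-Monderer [8] used finite geometry to find a nonnegative matrix and a semidefinite matrix that are almost opposite. Klep, Štrekelj and Zalar [15] compare the cones by volume. We know of no earlier result showing that a doubly nonnegative matrix can be almost orthogonal to all completely positive matrices.

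**Graphs with a small least eigenvalue:** Let $B=I+\epsilon G$, where $G$ is the adjacency matrix of a graph of average degree $d$. If $B$ is positive definite, the identity alone explains a constant fraction of $B$ unless $|\lambda_{\min}(G)|\ll\sqrt d$. But a small least eigenvalue tends to force dense subgraphs, which SNMF can exploit. Jin, Milojević, Tomon and Zhang [12] show that $|\lambda_{\min}|\le d^\gamma$ forces a clique of size $d^{1-4\gamma}$ when $\gamma<1/10$ and $d$ is large.

The closest constructions are de Caen's graphs [6] and the recent graphs of bounded clique number in [23]. The former are dense, so the all-ones matrix explains a constant fraction of them. A clique bound does not by itself suffice either, since we must exclude vertex sets whose density is only a large constant times the average.

### 1.2 Problem Statement and Contributions

We address two problems.

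**Problem 1:** *How well can SNMF fit a positive-definite $B$ with off-diagonal noise $\epsilon$?*

**Problem 2:** *Does positive definiteness guarantee that SNMF explains at least a fixed fraction of $P$?*

**Sharp dependence on the noise:** We solve Problem 1 up to absolute constants for $1/K\lesssim\epsilon\le K^{-1/3}$. The transition from an accurate fit to a vanishing one occurs at $\epsilon\asymp K^{-1/2}$.

**Failure under MMSB:** The answer to Problem 2 is no, even under the Dirichlet prior of [18]. The obstruction applies to every nonnegative $W$, so no choice of loss, algorithm or number of columns avoids it.

**A graph construction:** We build graphs on $K$ vertices with density of order $K^{-1/6}$ and least eigenvalue $-O(K^{1/3})$, in which every set of at least $\sqrt K$ vertices has density $O(K^{-1/6})$. The main step is a level-one Fourier inequality for Hermitian matrices.

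Proofs are in the appendix. Throughout, $\lesssim$, $\asymp$ and $C$ hide or denote absolute constants, and $J$ is the all-ones matrix.

## 2 Existence and Approximability

We first define the quality of a fit and the noise level.

**Definition 2.1.** For a nonzero symmetric matrix $S$, let

$$\mathrm{fit}(S)=1-\inf_{W\ge0}\frac{\|S-WW^T\|_F^2}{\|S\|_F^2},$$

where $W$ may have any number of columns. Let $\varphi(K,\epsilon)$ be the infimum of $\mathrm{fit}(B)$ over positive-definite $K\times K$ matrices with

$$0\le B_{ab}\le\epsilon\sqrt{B_{aa}B_{bb}}\qquad(a\ne b).$$

A fit of $1$ means that SNMF is exact. A fit of $0$ means that $W=0$ is optimal. The case $\epsilon=1$ covers all nonnegative positive-definite $B$.

**Theorem 2.1 (Worst-case fit).** There is an absolute constant $C_0$ such that, for all $K\ge2$:

- (a) If $\epsilon\le1/(K-1)$, then $\varphi(K,\epsilon)=1$.
- (b) If $C_0/K\le\epsilon\le K^{-1/2}$, then $1-\varphi(K,\epsilon)\asymp K\epsilon^2$.
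- (c) If $K^{-1/2}\le\epsilon\le K^{-1/3}$, then $\varphi(K,\epsilon)\asymp1/(\epsilon\sqrt K)$.
- (d) If $K^{-1/3}\le\epsilon\le1$, then $K^{-1/4}\le\varphi(K,\epsilon)\lesssim K^{-1/6}$.

The hard instances have the form $B=I+\epsilon'G\succeq I/2$, where $G$ is an adjacency matrix and $\epsilon'\le\epsilon$.

Part (a) is Kaykobad's theorem [13]. The rates in (b) and (c) are achieved by $K$-column factors that, apart from one scalar, depend only on the diagonal of $B$. So in the worst case, the global optimum of SNMF gains only a constant factor over ignoring which communities interact.

**From $B$ to the probability matrix.** Mixed memberships change the fit by a bounded factor.

**Theorem 2.2.** Let $B\ne0$ be symmetric and nonnegative, and let $\Theta^T\Theta$ have condition number $\kappa<\infty$. Then

$$\kappa^{-4}\,\mathrm{fit}(B)\le\mathrm{fit}(P)\le\kappa^2\,\mathrm{fit}(B).$$

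**Corollary 2.3.** For every $K\ge2$ there is a $B\succeq I/2$, with unit diagonal and off-diagonal entries in $[0,K^{-1/3}]$, with the following property. Give each community one pure node, and draw the other rows of $\Theta$ independently from $\mathrm{Dirichlet}(\alpha_0/K,\dots,\alpha_0/K)$. Almost surely, for all large $n$ and every $W\ge0$,

$$\|P-WW^T\|_F^2\ge\bigl(1-C(1+\alpha_0)^2K^{-1/6}\bigr)\|P\|_F^2.$$

This model is identifiable by [18, Theorem 2.1]. It is also easy to estimate. For fixed $K$ and $n\rho\gtrsim\log n$, we have $\|A-P\|=O_P(\sqrt{n\rho})$ [17, Theorem 5.2], so the best rank-$K$ approximation of $A$ has vanishing relative error. The failure is due to the nonnegativity constraint.

## 3 Provably hard instances for SNMF

Suppose that $x^TBx\le x^TSx$ for all $x\ge0$, where $\|S\|_F\ll\|B\|_F$. Summing over the columns of $W$ shows that $B$ is almost orthogonal to $WW^T$. We will take $S$ to be a combination of $I$ and $J$. This calls for a sparse graph with two properties: a small least eigenvalue, and no dense subgraphs.

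**Theorem 3.1.** There is an absolute constant $C_1\ge1$ such that, for all $K\ge2$ and $K^{-1/6}\le p\le1$, some graph on $K$ vertices has an adjacency matrix $G$ with

$$G\succeq\frac p{C_1}J-C_1p\sqrt K\,I,\tag{1}$$

$$x^TGx\le C_1p\bigl(\sqrt K\,\|x\|_2^2+\|x\|_1^2\bigr)\quad\text{for all }x\ge0.\tag{2}$$

For comparison, a sparse random graph of density $p$ in this range has least eigenvalue of order $-\sqrt{pK}$. Bound (1) is smaller by a factor $\sqrt p$.

The construction has three ingredients. First, join two $3\times3$ Hermitian matrices over $\mathbb F_{q^2}$ when their difference is singular. This graph has $q^9$ vertices and density about $1/q$, and its large eigenvalues are all positive. Second, keep only about $q^6$ random vertices, which shrinks its dense subgraphs until (2) holds. Third, overlay independent copies to reach density $p$.

---

**Algorithm 1** HermitianGraph

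**Input:** number of communities $K$; density $p\in[K^{-1/6},1]$.

**Output:** a graph on $K$ vertices.

1. Let $q$ be the power of two with $2K\le q^6<128K$, and let $M=\lfloor pq\rfloor$. Then $1\le M\le q$.
2. For $i\in[2K]$, draw $\omega_i=(X_{i1},\dots,X_{iM})$, where all $X_{is}$ are independent uniform $3\times3$ Hermitian matrices over $\mathbb F_{q^2}$.
3. Join $i\ne j$ if $\det(X_{is}-X_{js})=0$ for some $s$.
4. Minimize $\sum_id_i$ over $d\ge0$ with $\mathrm{diag}(d)+\tilde R\succeq0$, where $\tilde R$ is defined before Lemma 4.5.
5. Return the subgraph induced by the $K$ vertices with the smallest $d_i$.

---

**Remark 3.1.** The output satisfies (1) and (2) with probability at least $3/8$. Our constants are large, so the results describe models with many communities. They do not conflict with the experiments on few communities in [18].

## 4 Analysis

We analyze the full graph first, and then the sample. Let $H_d$ be the additive group of $d\times d$ matrices over $\mathbb F_{q^2}$ with $X^*=X$, where conjugation is $z\mapsto z^q$. It has $q^{d^2}$ elements. For real functions on a finite group, $\mathrm E$ is the uniform average, $\langle f,g\rangle=\mathrm Efg$, and $\|f\|^2=\mathrm Ef^2$.

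Fix a nontrivial additive character $\psi:\mathbb F_q\to\{\pm1\}$. The characters of $H_d$ are $X\mapsto\psi(\mathrm{tr}\,\xi X)$ for $\xi\in H_d$, and we write $\hat f(\xi)=\mathrm Ef(X)\psi(\mathrm{tr}\,\xi X)$. Let $\Pi$ be the orthogonal projection onto the frequencies $\xi$ of rank one. Functions in its range have *level one*. On $H_3$, put $a(X)=\mathbf 1\{\det X=0\}$.

**Spectrum of the full graph.** The rank-one frequencies dominate the nonconstant part of $a$, and their sign is positive. The eigenvalues of Hermitian forms graphs are classical [5]; we derive the ones we need.

**Lemma 4.1.** The density $p_0=\hat a(0)$ lies in $[1/(2q),1/q]$. For $\xi$ of rank $1$, $2$ and $3$, the coefficient $\hat a(\xi)$ equals, respectively,

$$q^{-3}-q^{-4}+q^{-5}-q^{-6},\qquad q^{-5}-q^{-6},\qquad-q^{-6}.$$

**Absence of dense subgraphs.** The spectrum shows that sets of size $q^7$ have density $O(1/q)$. We need this for sets of size $q^6$. The missing factor comes from the next theorem, which improves on Parseval's bound by a factor of $q$ for concentrated nonnegative functions. It is in the spirit of the level inequalities for spaces of linear maps [7], but our proof does not use them.

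**Theorem 4.2 (Level-one inequality).** Every $f\ge0$ on $H_3$ satisfies

$$\|\Pi f\|^2\lesssim q^2(\mathrm Ef)^2+\|f\|^2/q.$$

**Corollary 4.3.** Put $N(f)=q^{-1/2}\mathrm Ef+q^{-2}\|f\|$. For all $f,f'\ge0$ on $H_3$,

$$\mathrm E_{X,Y}\,f(X)\,a(X-Y)\,f'(Y)\lesssim N(f)N(f').$$

**Passing to a sample.** The bound survives sampling with no logarithmic loss. The proof encodes sets by short random fingerprints, an idea from Maurey's empirical method and from [14].

**Lemma 4.4.** Let $X_1,\dots,X_m$ be independent and uniform on $H_3$, with $m\le q^6$. With probability at least $1-q^{-4}$, every $x\in\mathbb R_+^m$ satisfies

$$\sum_{i,j}x_ix_j\,a(X_i-X_j)\lesssim q^2\|x\|_2^2+\|x\|_1^2/q.$$

**Control of the least eigenvalue.** Step 3 of Algorithm 1 joins $i$ and $j$ when $\Phi(\omega_i-\omega_j)=1$, where

$$\Phi(X_1,\dots,X_M)=1-\prod_s\bigl(1-a(X_s)\bigr).$$

Split its Fourier expansion on $H_3^M$ as $\Phi=p_1+\Phi_1+R$. Here $p_1$ is the constant term, and $\Phi_1$ collects the frequencies with exactly one nonzero coordinate, that coordinate having rank one. Set $\tilde R_{ij}=R(\omega_i-\omega_j)$ for $i\ne j$, and $\tilde R_{ii}=0$.

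**Lemma 4.5.** We have $p_1\ge M/(4q)$. The kernel $\Phi_1(\omega-\omega')$ is positive semidefinite, and $\Phi_1(0)\le Mq^2$. With probability at least $1/2$, every vertex kept in step 5 has $d_i\le288Mq^2$.

The proof combines a sampling bound for the cut norm, as in [2, 22], with the selection of a submatrix through Grothendieck's inequality, as in [4].

## 5 Conclusions

For positive-definite $B$, SNMF has vanishing worst-case relative error precisely when the off-diagonal noise is $o(K^{-1/2})$. Beyond that scale, the explained fraction decays as $1/(\epsilon\sqrt K)$, at least up to $\epsilon=K^{-1/3}$. In geometric terms, a doubly nonnegative matrix can make an angle of at least $\pi/2-O(K^{-1/12})$ with every completely positive matrix.

We have not determined the order of $\varphi(K,\epsilon)$ for $\epsilon\gg K^{-1/3}$. By Theorem 2.1(d), the decay must stop by $\epsilon\asymp K^{-1/4}$. Extending Theorem 3.1 to $p=K^{-1/4}$ would close the gap.

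# Appendix

## A Spectrum of the full graph

Let $d\in\{2,3\}$. A *point* is a one-dimensional subspace of $\mathbb F_{q^2}^d$, represented by a fixed vector $v$. A *line* is a two-dimensional subspace. For $d=3$ there are $q^4+q^2+1$ points and equally many lines. Each point is on $q^2+1$ lines, and any two points are on exactly one line.

Put $X_v=v^*Xv\in\mathbb F_q$. For a line $\ell$ with basis matrix $V$, put $X_\ell=V^*XV$, which is uniform on $H_2$ when $X$ is uniform. The frequencies with column space inside the point $v$ are $tvv^*$ with $t\in\mathbb F_q$, and their characters span the functions of $X_v$. Those with column space inside $\ell$ are $V\eta V^*$ with $\eta\in H_2$, and their characters span the functions of $X_\ell$.

A level-one function is therefore an orthogonal sum $u=\sum_vu_v$, where $u_v$ is a mean-zero function of $X_v$. Write $u_\ell=\sum_{v\in\ell}u_v$. If $g=\Pi f$, and $h_\ell$ is the part of $f$ whose frequencies have column space exactly $\ell$, then

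$$\mathrm E[f\mid X_v]=\mathrm Ef+g_v,\qquad\mathrm E[f\mid X_\ell]=\mathrm Ef+g_\ell+h_\ell,\qquad\sum_\ell\|h_\ell\|^2\le\|f\|^2.\tag{3}$$

**Fact A.1.** For distinct points $v,v'$, every frequency of $u_vu_{v'}$ has column space equal to the line through $v$ and $v'$. The variables $X_v$ are uniform and three-wise independent.

*Proof.* For $t,t'\ne0$, the matrix $tvv^*+t'v'v'^*$ has rank two, and its column space is that line. This proves the first claim. It also shows that any three of the matrices $vv^*$ are linearly independent over $\mathbb F_q$, which proves the second. ∎

The projection $\Pi$ is a convolution: $\Pi f(X)=\mathrm E_Yk_d(X-Y)f(Y)$, where

$$k_d(X)=\sum_{\mathrm{rank}\,\xi=1}\psi(\mathrm{tr}\,\xi X)=\sum_v\bigl(q\mathbf 1\{X_v=0\}-1\bigr).$$

A Hermitian form of rank $j$ is equivalent to $\sum_{i\le j}z_i^{q+1}$. For $d=2$ and ranks $2,1,0$, it vanishes at $q+1$, $1$ and $q^2+1$ points. The corresponding values of $k_2$ are

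$$q-1,\qquad-(q^2-q+1),\qquad(q-1)(q^2+1).\tag{4}$$

For $d=3$ and ranks $3,2,1,0$, it vanishes at $q^3+1$, $q^3+q^2+1$, $q^2+1$ and $q^4+q^2+1$ points. Hence

$$k_3(X)=-(q^2-q+1)+q^3a(X)-q^4\mathbf 1\{\mathrm{rank}\,X\le1\}+q^5\mathbf 1\{X=0\}.\tag{5}$$

*Proof of Lemma 4.1.* The Fourier coefficient of $k_3$ at $\xi$ is $\mathbf 1\{\mathrm{rank}\,\xi=1\}$. That of $\mathbf 1\{\mathrm{rank}\,X\le1\}$ is $q^{-9}(1+k_3(\xi))$. Taking coefficients in (5) gives

$$q^3\hat a(\xi)=\mathbf 1\{\mathrm{rank}\,\xi=1\}+(q^2-q+1)\mathbf 1\{\xi=0\}+q^{-5}\bigl(k_3(\xi)+1-q\bigr).$$

Substituting (5) for $k_3(\xi)$ gives the three stated values. It also gives

$$p_0=q^{-1}-q^{-2}+2q^{-3}-q^{-4}+q^{-5}-q^{-6},$$

which lies in $[1/(2q),1/q]$ for $q\ge2$. ∎

## B Absence of dense subgraphs

We first work on a single line. The useful feature of (4) is that the large off-diagonal value of the kernel is negative.

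**Lemma B.1.** If $f\ge0$ on $H_2$, then

$$\Pi f\le q\,\mathrm Ef+f/q\ \text{ pointwise},\qquad\|\Pi f\|^2\le q(\mathrm Ef)^2+\|f\|^2/q.\tag{6}$$

If $u$ has level one on $H_2$ and $\|u\|\le\gamma$, then

$$\mathrm E\,u^2\mathbf 1\{|u|>2\sqrt q\,\gamma\}\le\frac{8\gamma^2}q,\qquad\mathrm Eu^4\le4q\gamma^4+\frac{8\|u\|_\infty^2\gamma^2}q.\tag{7}$$

*Proof.* By (4), $k_2\le q+q^3\mathbf 1\{X=0\}$. Since $|H_2|=q^4$, this gives the pointwise bound. Pairing it with $f$ gives the rest of (6).

Now take $f=(u-\sqrt q\,\gamma)_+$. By (6),

$$\|f\|^2+\sqrt q\,\gamma\,\mathrm Ef=\langle f,u\rangle\le\gamma\|\Pi f\|\le\sqrt q\,\gamma\,\mathrm Ef+\gamma\|f\|/\sqrt q.$$

So $\|f\|\le\gamma/\sqrt q$. Wherever $u>2\sqrt q\,\gamma$, we have $u\le2f$. Repeating the argument for $-u$ proves the first bound in (7). The second follows by splitting at $|u|=2\sqrt q\,\gamma$. ∎

**Lemma B.2.** Let $f=1+g+h\ge0$ on $H_2$, with $\mathrm Ef=1$ and $g=\Pi f$. Let $u$ have level one, with $\|u\|\le\|g\|$ and $|u_v|\le b$ for all $v$, where $b\ge1$. Then

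$$\langle f,u\rangle\le\tfrac18\|g\|^2+C\bigl(b+q\|h\|^2\bigr).$$

*Proof.* Let $\gamma=\|g\|$, which we may assume is positive, and let $\tau=6q\gamma$. To remove the peaks of $u$, choose $\nu:H_2\to\mathbb R$ minimizing

$$\tfrac12\|u-\Pi\nu\|^2+\tau\,\mathrm E|\nu|,$$

and put $w=u-\Pi\nu$. Comparison with $\nu=0$ gives

$$\|w\|\le\gamma,\qquad\mathrm E|\nu|\le\gamma/(12q).$$

Since $\Pi w=w$, the optimality conditions say that $|w|\le\tau$ everywhere, with equality on the support $Z$ of $\nu$.

*The term $\Pi\nu$.* Applying (7) to $w$ gives $\tau^2|Z|q^{-4}\le8\gamma^2/q$, so $|Z|\le q/4$. By (4), the matrix $(k_2(X-Y))_{X,Y\in Z}$ has diagonal entries at least $q^3/2$ and other entries at most $q^2$ in absolute value. Its eigenvalues are therefore at least $q^3/4$, and so $\|\Pi\nu\|^2\ge\|\nu\|^2/(4q)$. As $\|\Pi\nu\|\le2\gamma$, we get $\|\nu\|\le4\sqrt q\,\gamma$.

By (6), $g\le q+(1+g+h)/q$. Also $g\ge-1-h$, because $f\ge0$. Together these give $|g|\le3q+|h|$. Hence

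$$\langle f,\Pi\nu\rangle=\langle g,\nu\rangle\le\gamma/4+4\sqrt q\,\gamma\|h\|.\tag{8}$$

*The term $w$.* The component $(\Pi\nu)_v=\mathrm E[\nu\mid X_v]-\mathrm E\nu$ is bounded in absolute value by $q\,\mathrm E|\nu|$. Thus $|w_v|\le b+\gamma$. By (7) and $|w|\le\tau$, we have $\mathrm Ew^4\le292q\gamma^4$. Since $f$ is a probability density, Cauchy–Schwarz and Fact A.1 give

$$\langle f,w\rangle^2\le\mathrm Efw^2=\sum_v\mathrm E(1+g_v)w_v^2+\langle h,w^2\rangle\le\gamma^2\bigl(1+b+\gamma+18\sqrt q\,\|h\|\bigr).\tag{9}$$

The last step uses $\sum_v\|g_v\|\|w_v\|\le\gamma^2$.

Adding (8) to the square root of (9) yields

$$\langle f,u\rangle\lesssim\gamma^{3/2}+\gamma\bigl(\sqrt b+\sqrt q\,\|h\|\bigr).$$

Young's inequality completes the proof. ∎

*Proof of Theorem 4.2.* Normalize so that $\mathrm Ef=1$, and write $g=\Pi f$, $\Lambda=\|g\|^2$ and $F=\|f\|^2$. Let $b=\delta\Lambda/q^2$, where the absolute constant $\delta\in(0,1)$ is fixed in Step 1. If $b<1$ we are done, so assume $b\ge1$. In particular, $\Lambda\ge q^2$.

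Define a level-one function $u$ by

$$u_v=(g_v-b)_+-\mathrm E(g_v-b)_+.$$

Both $u_v$ and $g_v-u_v$ are centered 1-Lipschitz functions of $g_v$, so their norms are at most $\|g_v\|$. Since $g_v\ge-1$, we have $|g_v-u_v|\le2b$.

Let $s_v=\|u_v\|_\infty$. It is zero unless $\max g_v>b$, and it never exceeds $\max g_v$. Also $(\max g_v)^2\le q\|g_v\|^2$. Therefore

$$s_v^2\le q\|g_v\|^2,\qquad s_v\le q\|g_v\|^2/b.\tag{10}$$

We split $\Lambda=\langle f,g\rangle$ into three parts.

*Step 1: bounded components.* Apply Lemma B.2 to $\mathrm E[f\mid X_\ell]$ and $(g-u)_\ell$. Sum over all lines and divide by $q^2+1$. By (3),

$$\langle f,g-u\rangle\le\Lambda/8+C(q^2b+F/q).$$

This constant $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta\le1/8$. Then

$$\langle f,g-u\rangle\le\Lambda/4+CF/q.\tag{11}$$

*Step 2: heavy lines.* Applying (6) to $\mathrm E[f\mid X_\ell]$ and rearranging gives

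$$\|g_\ell\|^2\le3q+2\|h_\ell\|^2/q.$$

Call $\ell$ *heavy* if $\|g_\ell\|^2>6q$. Such a line has $\|g_\ell\|^2\le4\|h_\ell\|^2/q$. Obtain $y$ from $u$ by deleting the components at all points that lie on a heavy line. Then

$$\langle f,u-y\rangle\le\sum_{\ell\text{ heavy}}\|g_\ell\|^2\le4F/q,\tag{12}$$

and every line satisfies $\|y_\ell\|^2\le\min\{6q,\|g_\ell\|^2\}$.

*Step 3: the remainder.* Let $z_\ell=\sum y_vy_{v'}$ and $D_\ell=\sum\|y_v\|^2\|y_{v'}\|^2$, both summed over ordered pairs of distinct points of $\ell$. Two points determine one line, so $\sum_\ell D_\ell\le\Lambda^2$. Since $0\le1+g_v\le q$, Fact A.1 and (3) give

$$\langle f,y\rangle^2\le\mathrm Efy^2=\sum_v\mathrm E(1+g_v)y_v^2+\sum_\ell\langle h_\ell,z_\ell\rangle\le q\Lambda+\Bigl(F\sum_\ell\|z_\ell\|^2\Bigr)^{1/2}.\tag{13}$$

Fix $\ell$. Let $v_0\in\ell$ maximize $\|y_v\|$, and put $y'=y_\ell-y_{v_0}$. Then $z_\ell$ is the sum of $2y_{v_0}y'$ and the projection of $(y')^2$ onto the rank-two frequencies. Three-wise independence gives

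$$\|y_{v_0}y'\|^2=\|y_{v_0}\|^2\|y'\|^2\le D_\ell.$$

We also have $\|y'\|^4\le D_\ell$, because each diagonal term $\|y_v\|^4$ is at most $\|y_v\|^2\|y_{v_0}\|^2$. Finally, $\|y'\|_\infty\le s_\ell:=\sum_{v\in\ell}s_v$. Applying (7) to $y'$ therefore gives

$$\|z_\ell\|^2\lesssim qD_\ell+s_\ell^2\|y_\ell\|^2/q.\tag{14}$$

Let $\bar s$ be the average of $s_\ell$ over all lines. By (10),

$$\bar s\le q^{-2}\sum_vs_v\le\frac\Lambda{qb}=\frac q\delta.$$

The line–point incidence matrix $T$ satisfies $T^TT=q^2I+J$. Applying this to the centered vector $(s_v)$ gives

$$\sum_\ell(s_\ell-\bar s)^2\le q^2\sum_vs_v^2\le q^3\Lambda.$$

The two bounds on $\|y_\ell\|^2$ from Step 2 now give

$$\sum_\ell s_\ell^2\|y_\ell\|^2\le2\bar s^2(q^2+1)\Lambda+12q\cdot q^3\Lambda\lesssim q^4\Lambda.$$

Summing (14), we obtain $\sum_\ell\|z_\ell\|^2\lesssim q\Lambda^2+q^3\Lambda\lesssim q\Lambda^2$. So (13) gives $\langle f,y\rangle^2\lesssim\Lambda(q+\sqrt{qF})$, and hence

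$$\langle f,y\rangle\le\Lambda/4+C\bigl(q+\sqrt{qF}\bigr).\tag{15}$$

Adding (11), (12) and (15) shows that $\Lambda\lesssim q+\sqrt{qF}+F/q$. Since $2\sqrt{qF}\le q^2+F/q$, the theorem follows. ∎

*Proof of Corollary 4.3.* When $f=f'$, Lemma 4.1 and Theorem 4.2 bound the left side by

$$(\mathrm Ef)^2/q+q^{-3}\|\Pi f\|^2+q^{-5}\|f\|^2\lesssim N(f)^2.$$

In general, rescale so that $N(f)=N(f')=1$, and apply this bound to $f+f'$. All terms in the expansion are nonnegative, and $N(f+f')\le2$. ∎

## C Passing to a sample

*Proof of Lemma 4.4.* For a nonnegative measure $\mu$ on $H_3$ of total mass $|\mu|$, write $a_\mu(Y)=\sum_X\mu(X)a(X-Y)$.

*Step 1: level sets.* Let $\eta\in[1/q,1]$ be a power of two, and let $t=\lceil30\eta^{-1}\log q\rceil$. To each tuple $T\in H_3^t$ associate the set

$$U_T=\Bigl\{Y:\ \sum_{j\le t}a(T_j-Y)\ge2\eta t\Bigr\}.$$

For every probability measure $\mu$, some $T$ satisfies

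$$\{a_\mu\ge4\eta\}\subseteq U_T\subseteq\{a_\mu>\eta\}.$$

To see this, draw the $T_j$ independently from $\mu$. By Chernoff's bound, each of the $q^9$ elements $Y$ violates these inclusions with probability at most $e^{-\eta t/3}\le q^{-10}$.

A binomial variable $Z$ satisfies $\Pr(Z\ge2\mathrm EZ+r)\le e^{-r}$, since $\mathrm Ee^Z\le e^{(e-1)\mathrm EZ}$. Apply this to $Z=\#\{i:X_i\in U_T\}$ with $r=(9t+5)\log q$. There are $q^{9t}$ tuples for each $\eta$, and at most $q$ values of $\eta$. So with probability at least $1-q^{-4}$,

$$\#\{i:a_\mu(X_i)\ge4\eta\}\le2m\Pr_Y\bigl(a_\mu(Y)>\eta\bigr)+C\eta^{-1}\log^2q\tag{16}$$

for all such $\eta$ and all probability measures $\mu$. We work on this event from now on.

*Step 2: tails.* We claim that for every $\mu$ and every $\tau\ge|\mu|/q$,

$$\sum_i\bigl(a_\mu(X_i)-16\tau\bigr)_+^2\lesssim m\,\mathrm E(a_\mu-\tau)_+^2+|\mu|^2\log^2q.\tag{17}$$

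By scaling, assume $|\mu|=1$. Each value of $a_\mu$ above $16\tau$ lies in $[4\eta,8\eta)$ for some power of two $\eta\in(2\tau,1]$. Multiply (16) by $64\eta^2$ and sum over these $\eta$. The claim follows because $\sum\eta\le2$ and, for any $z\ge0$,

$$\sum_{2\tau<\eta<z}\eta^2\le\tfrac{16}3(z-\tau)_+^2.$$

*Step 3: sampling one argument.* Put $N'(x)=q^{-1/2}\|x\|_1+q\|x\|_2$. Suppose that $s\ge q^{-1/2}|\mu|$, and that $\langle f,a_\mu\rangle\le sN(f)$ for all $f\ge0$. We claim that

$$\sum_ix_ia_\mu(X_i)\lesssim sN'(x)\quad\text{for all }x\ge0.\tag{18}$$

Take $\tau=sq^{-1/2}$ and $f=(a_\mu-\tau)_+$. The hypothesis reads

$$\|f\|^2+\tau\mathrm Ef\le\tau\mathrm Ef+sq^{-2}\|f\|,$$

so $\|f\|\le sq^{-2}$. Since $m\le q^6$, the right side of (17) is at most $s^2q^2+s^2q\log^2q\lesssim s^2q^2$. By Cauchy–Schwarz, the left side of (18) is at most $16\tau\|x\|_1+Csq\|x\|_2$. This proves the claim.

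*Step 4: sampling both arguments.* Let $\mu$ have density $f'\ge0$ with respect to the uniform distribution. Corollary 4.3 lets us apply Step 3 with $s=CN(f')$. Writing $\mu_x=\sum_ix_i\delta_{X_i}$, the conclusion is

$$\langle f',a_{\mu_x}\rangle\lesssim N(f')N'(x)\quad\text{for all }f'\ge0.$$

So Step 3 also applies to $\mu_x$, with $s=CN'(x)$. This gives $\sum_{i,j}x_ix_ja(X_i-X_j)\lesssim N'(x)^2$, as required. ∎

## D Control of the least eigenvalue

*Proof of Lemma 4.5.* Since $Mp_0\le1$,

$$p_1=1-(1-p_0)^M\ge Mp_0/2\ge M/(4q).$$

At a frequency $(\xi_1,\dots,\xi_M)$ with support $T\ne\emptyset$, the Fourier coefficient of $\Phi$ is

$$(-1)^{|T|+1}(1-p_0)^{M-|T|}\prod_{s\in T}\hat a(\xi_s).$$

There are $(q-1)(q^4+q^2+1)\le q^5$ matrices of rank one. By Lemma 4.1, $\Phi_1$ therefore has at most $Mq^5$ nonzero coefficients, all in $(0,q^{-3}]$. This proves both claims about $\Phi_1$.

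The same formula gives $\max|\hat R|\le q^{-5}$. There are at most $p_0q^9\le q^8$ matrices of rank two, and $\sum_\xi\hat a(\xi)^2=p_0\le1/q$. By Parseval's identity,

$$\|R\|^2\le M\bigl(q^8q^{-10}+q^9q^{-12}\bigr)+\sum_{j\ge2}\binom Mjq^{-j}\le\frac{3M^2}{q^2}.$$

Put $m=2K$ and $\|\tilde R\|_{\infty\to1}=\max_{s,t\in[-1,1]^m}s^T\tilde Rt$. We show that

$$\mathrm E\|\tilde R\|_{\infty\to1}\le4m^2\max|\hat R|+16m^{3/2}\|R\|.\tag{19}$$

For a uniformly random $S\subseteq[m]$, we have $s^T\tilde Rt=4\,\mathrm E_S\sum_{i\in S,j\notin S}s_it_j\tilde R_{ij}$. So it suffices to bound, for each fixed $S$,

$$\Delta=\mathrm E\max_t\sum_{i\in S}\Bigl|\sum_{j\notin S}t_jR(\omega_i-\omega_j)\Bigr|.$$

We use the following form of symmetrization and contraction [16]. For a bounded class $\mathcal F$ of functions, at most $m$ independent uniform samples $\omega_i$, and independent random signs $\zeta_i$,

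$$\mathrm E\sup_{f\in\mathcal F}\sum_i|f(\omega_i)|\le m\sup_{f\in\mathcal F}\mathrm E|f|+2\,\mathrm E\sup_{f\in\mathcal F}\sum_i\zeta_if(\omega_i).\tag{20}$$

Condition on $(\omega_j)_{j\notin S}$, and apply (20) to the functions $f_t=\sum_{j\notin S}t_jR(\cdot-\omega_j)$. The last term has expectation

$$2\sum_{j\notin S}\mathrm E\Bigl|\sum_{i\in S}\zeta_iR(\omega_i-\omega_j)\Bigr|\le2m^{3/2}\|R\|.$$

For the first term, write $R_\sigma(\omega')=\mathrm E_\omega\sigma(\omega)R(\omega-\omega')$. Then

$$\sup_t\mathrm E|f_t|=\sup_{\|\sigma\|_\infty\le1}\sum_{j\notin S}|R_\sigma(\omega_j)|.$$

Apply (20) again, now to the functions $R_\sigma$. We have $\mathrm E|R_\sigma|\le\|R_\sigma\|\le\max|\hat R|$. The sign term equals $2\,\mathrm E\,|\sum_j\zeta_jR(\omega-\omega_j)|$ with $\omega$ uniform, which is at most $2\sqrt m\,\|R\|$. Hence $\Delta\le m^2\max|\hat R|+4m^{3/2}\|R\|$, which proves (19).

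Since $m\le q^6$, the right side of (19) is at most $36mMq^2$. By Markov's inequality, $\|\tilde R\|_{\infty\to1}\le72mMq^2$ with probability at least $1/2$.

Grothendieck's inequality [21] states that $|\sum_{i,j}\tilde R_{ij}\langle x_i,y_j\rangle|\le2\|\tilde R\|_{\infty\to1}$ for all real vectors $x_i,y_j$ of length at most one. Combining it with semidefinite duality, which applies because both programs are strictly feasible, we get

$$\min\Bigl\{\sum_id_i:\ d\ge0,\ \mathrm{diag}(d)+\tilde R\succeq0\Bigr\}=\max_{Z\succeq0,\ Z_{ii}\le1}\langle-\tilde R,Z\rangle\le144mMq^2.$$

So at least half of the $d_i$ are at most $288Mq^2$. ∎

*Proof of Theorem 3.1.* With probability at least $1/2-Mq^{-4}\ge3/8$, the conclusion of Lemma 4.5 holds, and that of Lemma 4.4 holds in each of the $M$ coordinates. On the kept vertices,

$$G=p_1J+\bigl(\Phi_1(\omega_i-\omega_j)\bigr)_{i,j}-\bigl(p_1+\Phi_1(0)\bigr)I+\tilde R\succeq\frac M{4q}J-290Mq^2I.$$

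Moreover, $G_{ij}\le\sum_sa(X_{is}-X_{js})$. So for $x\ge0$,

$$x^TGx\lesssim Mq^2\|x\|_2^2+(M/q)\|x\|_1^2.$$

Since $M/q\asymp p$ and $Mq^2\asymp p\sqrt K$, these are (1) and (2). ∎

## E Approximability by SNMF

Optimizing over the scale of $W$ shows that, for an entrywise nonnegative $B\ne0$,

$$\mathrm{fit}(B)=\sup_Q\frac{\langle B,Q\rangle^2}{\|B\|_F^2\|Q\|_F^2},\tag{21}$$

where $Q$ ranges over nonzero completely positive matrices and $\langle B,Q\rangle=\mathrm{tr}\,BQ$. We also note that, when $K\ge K_0:=4C_1^4$, inequality (1) implies

$$\|G\|_F^2=\mathbf 1^TG\mathbf 1\ge pK^2/(2C_1).\tag{22}$$

*Proof of Theorem 2.1.* Let $\beta$ be the diagonal of $B$, and let $v_a=\sqrt{\beta_a}$.

**Part (a).** Positive diagonal scaling preserves complete positivity, so assume $\beta=\mathbf 1$. Then $B$ is the sum of $\sum_{a<b}B_{ab}(e_a+e_b)(e_a+e_b)^T$ and a nonnegative diagonal matrix.

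**Good factors for (b).** The choice $W=\mathrm{diag}(v)$ has squared error at most

$$\epsilon^2\|\beta\|_1^2\le K\epsilon^2\|B\|_F^2.$$

**Good factors for (c).** Take $Q=\mathrm{diag}(\beta)+vv^T/\sqrt K$. This equals $WW^T$ for $W=\mathrm{diag}(v)(I+tJ)$, where $t>0$ solves $2t+Kt^2=K^{-1/2}$. Put $s=\|\beta\|_2^2$ and $T=\sum_{a\ne b}B_{ab}v_av_b$. Then

$$\|B\|_F^2\le s+\epsilon T,\qquad\|Q\|_F^2\le4s,\qquad\langle B,Q\rangle\ge s+T/\sqrt K.$$

Since $\epsilon\sqrt K\ge1$, equation (21) gives

$$\mathrm{fit}(B)\ge\frac{s+T/\sqrt K}{4(s+\epsilon T)}\ge\frac1{4\epsilon\sqrt K}.$$

**Good factors for (d).** Let $t_j=\mathrm{tr}\,B^j$. In (21), the choices $Q=I$ and $Q=BB^T$ give the values

$$x=\frac{t_1^2}{Kt_2},\qquad y=\frac{t_3^2}{t_2t_4}.$$

The eigenvalues of $B$ are positive, so $t_1t_3\ge t_2^2$ and $t_3\ge t_4^{3/4}$. These imply $xy\ge t_2^2/(Kt_4)$ and $y^2\ge t_4/t_2^2$. Hence $xy^3\ge1/K$, and $\max\{x,y\}\ge K^{-1/4}$.

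**Hard instances for (c) and (d).** For $K<K_0$ the upper bounds hold trivially, so let $K\ge K_0$. For (c), apply Theorem 3.1 with $p=1/(\epsilon\sqrt K)$, and set

$$B=I+\frac\epsilon{2C_1}G,\qquad S=\frac32I+\frac1{2\sqrt K}J.$$

By (1), $B\succeq I/2$. By (2), $x^TBx\le x^TSx$ for all $x\ge0$. So every completely positive $Q$ satisfies

$$\langle B,Q\rangle\le\langle S,Q\rangle\le2\sqrt K\,\|Q\|_F.$$

By (22), $\|B\|_F^2\ge\epsilon K^{3/2}/(8C_1^3)$. Thus $\mathrm{fit}(B)\le32C_1^3/(\epsilon\sqrt K)$. For (d), use the instance with $\epsilon=K^{-1/3}$.

**Hard instances for (b).** Set

$$L=64C_1^2,\qquad p=\frac1{2C_1L},\qquad k=\Bigl\lfloor\Bigl(\frac{\epsilon K}L\Bigr)^2\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac Kk\Bigr\rfloor.$$

If $C_0$ is large enough, then $\max\{K_0,p^{-6}\}\le k\le K$. Take the graph $G$ of Theorem 3.1 on $k$ vertices with this $p$. Let $G'=G\otimes J_r$ and $D=I_k\otimes J_r$, both padded with zeros to order $K$. Define

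$$B=I+\epsilon'G',\qquad\epsilon'=L\sqrt k/K\le\epsilon,\qquad S=C_1p\bigl(\sqrt k\,D+J\bigr)-G'.$$

By (1), $\lambda_{\min}(G')\ge-C_1pK/\sqrt k$, so $B\succeq I/2$. Applying (2) to the block sums of $x$ shows that $x^TSx\ge0$ for all $x\ge0$. Since $C_1p\le1/2$ and $kr\le K$, we also have $\|S\|_F\le2K$.

Let $\sigma=\mathbf 1^TG'\mathbf 1$. Since $kr\ge K/2$, (22) gives $\sigma\ge pK^2/(8C_1)$. Using $\langle D,G'\rangle=0$, we get

$$\langle S,B\rangle=\mathrm{tr}\,S-\epsilon'(1-C_1p)\sigma\le2C_1p\sqrt k\,K-\frac{\epsilon'\sigma}2\le-2C_1p\sqrt k\,K.$$

Every completely positive $Q$ has $\langle S,Q\rangle\ge0$, and therefore $\|B-Q\|_F\ge C_1p\sqrt k$. Finally, $\|B\|_F^2\le K+\epsilon^2K^2\le2K$. Hence $1-\mathrm{fit}(B)\gtrsim k/K\asymp K\epsilon^2$. ∎

*Proof of Theorem 2.2.* The fit is invariant under scaling, so take $\rho=1$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma=\Theta^T\Theta$. Every symmetric $S$ of order $K$ satisfies

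$$\lambda_-\|S\|_F\le\|\Theta S\Theta^T\|_F\le\lambda_+\|S\|_F.\tag{23}$$

If $Q$ is completely positive of order $n$, then $\Theta^TQ\Theta$ is completely positive, and its norm is at most $\lambda_+\|Q\|_F$. So by (21) and (23),

$$\langle P,Q\rangle=\langle B,\Theta^TQ\Theta\rangle\le\kappa\sqrt{\mathrm{fit}(B)}\,\|P\|_F\|Q\|_F.$$

This is the upper bound.

If $Q$ is completely positive of order $K$, then $\Theta Q\Theta^T$ is completely positive. All entries of $B$, $Q$ and $\Sigma$ are nonnegative, and $\Sigma_{aa}\ge\lambda_-$. Hence

$$\langle P,\Theta Q\Theta^T\rangle=\mathrm{tr}(B\Sigma Q\Sigma)\ge\lambda_-^2\langle B,Q\rangle.$$

Together with (21) and (23), this gives the lower bound. ∎

*Proof of Corollary 2.3.* Take the hard instance of Theorem 2.1 at $\epsilon=K^{-1/3}$. By the law of large numbers, almost surely,

$$\frac1n\Theta^T\Theta\longrightarrow\frac{I+\alpha_0J/K}{K(1+\alpha_0)}.$$

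The limit has condition number $1+\alpha_0$. So $\kappa\le2(1+\alpha_0)$ for all large $n$, and Theorem 2.2 gives the claim. ∎
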